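# Spectral Embedding at Large Aspect Ratio: A Sharp Lower Bound for Eigenfunction Selection and a Remedy via Deflation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplacian eigenfunctions are a standard source of coordinates in manifold learning. On a long and thin manifold the leading eigenfunctions all vary along the long direction, a failure known as the repeated eigendirection problem. The usual remedy is to search the spectrum for a few eigenfunctions that capture the remaining directions. We show that such eigenfunctions need not exist. In every dimension $d\ge2$ there are tori of aspect ratio $L$, as close to flat as desired, on which any embedding of bounded distortion requires $\Omega(L)$ eigenfunctions. The bound allows the eigenfunctions to be chosen anywhere in the spectrum and combined by any linear map. It is sharp, because the first $O(L)$ eigenfunctions suffice. We then analyze a form of deflation, which penalizes derivatives along the gradients of the first two eigenfunctions. On every two-dimensional torus of large aspect ratio, its number of coordinates and its distortion are bounded in terms of the conformal factor alone. Six coordinates suffice on nearly flat tori, including those on which selection requires $\Omega(L)$.

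## 1. Introduction

Representing a data manifold by a few well-conditioned coordinates is a central task in visualization, regression and model reduction [20]. Laplacian eigenmaps [2] and diffusion maps [8] use the low-frequency eigenvectors of a graph Laplacian for this purpose. These eigenvectors converge to eigenfunctions of the Laplace–Beltrami operator [6], and sufficiently many eigenfunctions embed any closed manifold [1, 3, 22]. However, the number required in the results of Bates [1] and Portegies [22] depends on the volume of the manifold relative to its injectivity radius.

This dependence is visible in simple examples. On a strip that is $L$ times longer than it is wide, roughly the first $L$ eigenfunctions are harmonics of the long coordinate, and an embedding built from them collapses the strip to a curve. Gerber et al. [12] described this *repeated eigendirection problem*, and Goldberg et al. [14] proved that it affects a large family of spectral methods.

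On a rectangle the problem has an easy solution, since a single later eigenfunction supplies the missing coordinate. Several methods build on this example. Dsilva et al. [10] discard eigenvectors that can be predicted from earlier ones. Chen and Meilă [7] search for a small set of eigenvectors whose Jacobian has full rank. Blau and Michaeli [4] replace orthogonality constraints by unpredictability constraints. There is also local theoretical support: Jones et al. [16] proved that near each point, $d$ suitably chosen eigenfunctions form a bi-Lipschitz chart. Their choice changes from point to point, and the negative results in [12, 14] concern only the bottom of the spectrum. To our knowledge, the global question behind the selection approach has remained open.

> Suppose that a manifold of bounded geometry has a low-distortion embedding in a few dimensions. Can one always select a number of eigenfunctions, independent of its aspect ratio, that embed it with bounded distortion? If not, can a spectral method achieve this by other means?

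Here the distortion of a map $\Phi:M\to\mathbb R^p$ is
$$
\operatorname{dist}(\Phi)=\sup_{P\ne P'}\frac{\|\Phi(P)-\Phi(P')\|}{d_g(P,P')}\Big/\inf_{P\ne P'}\frac{\|\Phi(P)-\Phi(P')\|}{d_g(P,P')},
$$
where $d_g$ is the geodesic distance. We write $\operatorname{Lip}(\Phi)$ for the supremum.

### 1.1. Our contributions

We answer the first question negatively, with a sharp bound, and the second affirmatively for two-dimensional tori.

- **Selection.** We perturb a flat $d$-dimensional torus of aspect ratio $L$ by a random function that is small in $C^k$. With probability as close to one as desired, every linear image of $s$ eigenfunctions has distortion at least $c(L/s)^{1/\gamma}$, where $\gamma$ depends only on $k$ (Theorem 3.2). Bounded distortion therefore requires $\Omega(L)$ eigenfunctions, compared with $2d$ before the perturbation. In the worst case, selection saves only a constant factor over using an initial segment of the spectrum. The obstruction extends to unpredictability constraints and to graph Laplacians on large samples.

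- **Deflation.** Ting and Jordan [24] proposed to modify the operator by penalizing derivatives along directions that have already been found. Their analysis concerns the estimation of those directions, assuming that the coordinates converge. For a version of this method, we prove that the number of coordinates and the distortion are independent of the aspect ratio (Theorem 4.2). The metric is not assumed to be symmetric or close to flat.

The mechanism behind the lower bound is localization. Low Dirichlet modes of a narrow strip are known to concentrate where the strip is widest [11]. Such a statement is not enough here, because a selection rule may use higher modes. We need one-dimensional Anderson localization [15], with bounds that are polynomial in the frequency. We prove the required version using two classical ideas: spectral averaging, as in [19], and norm bounds for averaged representations of $SL_2(\mathbb R)$, as in [23].

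### 1.2. Organization

Section 2 describes the deflation algorithm. Section 3 states the lower bound for selection and its consequences, and Section 4 states the guarantee for deflation. The proofs are in Appendices A and B.

## 2. Spectral embedding via deflation along the gradients of the leading eigenfunctions

Let $(M,g)$ be a two-dimensional torus, with lengths measured in a unit comparable to its short circumference. Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $-\Delta_g$, with eigenfunctions $\phi_i$ that are orthonormal for the normalized volume measure. Define the *deflated energy*
$$
Q(f)=\int_M\Big(|\nabla f|^2+\lambda_1^{-2}\sum_{i=1}^2\langle\nabla f,\nabla\phi_i\rangle^2\Big)\,dV_g. \tag{1}
$$
The penalty is the quadratic form of $\sum_i\nabla\phi_i\otimes\nabla\phi_i$. Kohli et al. [18] use this tensor to estimate the long directions of a tube. Two eigenfunctions are needed here because the gradient of each vanishes somewhere.

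**Algorithm 1** (Deflated eigenmap).
*Input:* $(M,g)$ and an integer $N$.

1. Compute $\lambda_1$, $\phi_1$ and $\phi_2$.
2. Compute the first $N$ nonconstant eigenfunctions $\psi_1,\dots,\psi_N$ of $Q$ in $L^2(M)$, orthonormal for the normalized volume measure.
3. Return $\Phi=(\lambda_1^{-1/2}\phi_1,\ \lambda_1^{-1/2}\phi_2,\ \psi_1,\dots,\psi_N)$.

To understand the weight in (1), take the flat torus with $x\in\mathbb R/2\pi L\mathbb Z$ and $y\in\mathbb R/2\pi\mathbb Z$, where $L>1$. Then $\lambda_1=L^{-2}$ and
$$
Q(f)=\int\big((1+2L^2)f_x^2+f_y^2\big)\,dx\,dy .
$$
The eigenvalue of $e^{inx/L}$ rises from $n^2/L^2$ to more than $2n^2$, while that of $e^{iy}$ remains $1$.

## 3. Eigenfunctions that vary across a thin manifold can be confined to short segments

### 3.1. Preliminaries

For integers $d,L\ge2$, let
$$
M_L=(\mathbb R/2\pi L\mathbb Z)\times(\mathbb R/2\pi\mathbb Z)\times(\mathbb R/2\pi\mathbb Z)^{d-2},
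$$
with coordinates $(x,y,z)$ and flat metric $g_0$. The map
$$
\Phi_0=(Le^{ix/L},e^{iy},e^{iz_1},\dots,e^{iz_{d-2}})
$$
consists of $2d$ real eigenfunctions of $g_0$ and has distortion $\pi/2$. Let $\mathcal G(L,k,\delta)$ be the set of smooth metrics on $M_L$ with $\|g-g_0\|_{C^k}\le\delta$. The norm is the largest absolute value of a derivative of order at most $k$ of a coefficient.

**Definition 3.1.** A map $\Phi:M\to\mathbb R^p$ is an *eigenmap of order $s$* if there are $s$ eigenspaces of $\Delta_g$ whose sum contains every component of $\Phi$.

The dimension $p$ is unrestricted. The definition includes every choice of $s$ eigenfunctions followed by a linear map.

We next define a random metric. Fix $k\ge2$ and $\delta\in(0,1/2]$. Let $\chi_1,\chi_2,\chi_3\in C_c^\infty((0,1))$ be translates of one nonzero function with values in $[0,1]$, chosen to have disjoint supports. For $1\le\ell\le\log_2L$, put
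$$
h_\ell=\pi2^{-\ell},\qquad a_\ell=c_k\delta\,2^{-(k+1)\ell},\qquad N_\ell=2^\ell L,
$$
and
$$
q_\ell(x)=a_\ell\sum_{b=0}^{N_\ell-1}\sum_{i=1}^3\xi_{\ell,b,i}\,\chi_i\big(|x|/h_\ell-b\big),\qquad |x|\le\pi L .
$$
The variables $\xi_{\ell,b,i}$ are independent and uniform on $[-1,1]$. The constant $c_k\in(0,1]$ is small enough that $\sum_\ell\|q_\ell\|_{C^k}\le\delta$. Set
$$
\rho=1+\sum_\ell q_\ell,\qquad g=\rho(x)(dx^2+dy^2)+|dz|^2. \tag{2}
$$
Then $g\in\mathcal G(L,k,\delta)$, and $\Phi_0$ still has distortion bounded by an absolute constant. The metric is that of a submanifold of $\mathbb R^{2d}$, parametrized by
$$
(Re^{i\sigma(x)/R},\ \sqrt\rho\,e^{iy},\ e^{iz_1},\dots),\qquad \sigma'=\Big(\rho-\frac{\rho'^2}{4\rho}\Big)^{1/2},\qquad 2\pi R=\int_{-\pi L}^{\pi L}\sigma' .
$$

Finally, write $\bar\Phi$ for the average of $\Phi$ over $y$, and set $\Phi^\perp=\Phi-\bar\Phi$. The *cross-sectional variance*
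$$
W(\Phi)=\frac1{\operatorname{Vol}(M_L)}\int_{M_L}\|\Phi^\perp\|^2\,dV_g
$$
measures how much of the short direction $y$ is retained by $\Phi$.

### 3.2. Our results

Our main result shows that an eigenmap of order $o(L)$ collapses almost all cross sections.

**Theorem 3.2.** *Fix $d,k\ge2$, $\delta\in(0,1/2]$ and $\eta\in(0,1)$, and let $\gamma=6k+23$. There are constants $C<\infty$ and $c\in(0,1]$, independent of $L$, such that the metric (2) has the following property with probability at least $1-\eta$. For every $s\ge1$, every nonconstant eigenmap $\Phi$ of order $s$ satisfies*
$$
W(\Phi)\le C\,(s/L)^{2/\gamma}\operatorname{Lip}(\Phi)^2 \tag{3}
$$
*and*
$$
\operatorname{dist}(\Phi)\ge c\,(L/s)^{1/\gamma}. \tag{4}
$$

We have not optimized $\gamma$. At fixed distortion, however, the dependence on $L$ cannot be improved.

**Proposition 3.3.** *There are $\delta_0>0$ and $C<\infty$, depending only on $d$, such that for every $g\in\mathcal G(L,2,\delta_0)$, some linear image of the first $CL$ eigenfunctions has distortion at most $2$.*

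Let $s(g,D)$ be the least order of an eigenmap with distortion at most $D$. The two results together give the following.

**Corollary 3.4.** *For fixed $d,k\ge2$, $D\ge2$ and $0<\delta\le\min\{\delta_0,1/2\}$,*
$$
\sup_{g\in\mathcal G(L,k,\delta)}s(g,D)=\Theta(L).
$$

**Remark 3.5.** The proof of (4) uses only pairs of points at bounded distance, so the failure occurs at the scale of the width. Inequality (3) also holds on the strip $[0,\pi L]\times[0,\pi]$ with metric (2) and Neumann boundary conditions, because its eigenfunctions extend to the torus by reflection.

The obstruction is quantitative. It does not exclude smooth embeddings by a few eigenfunctions, but shows that they are badly conditioned. It also does not cover nonlinear post-processing.

### 3.3. Unpredictability constraints and graph Laplacians

In the population version of the method of Blau and Michaeli [4], each new coordinate minimizes the Rayleigh quotient among functions with zero conditional mean given the earlier coordinates. This method fails even when the long coordinate is supplied exactly.

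**Corollary 3.6.** *Let $d=2$, and let $g$ be a metric (2) satisfying the conclusions of Theorem 3.2. Starting from the coordinate $x$, the above procedure produces exactly two more coordinates $f_1,f_2$. For every vector-valued function $\Theta$ and all vectors $v_1,v_2$, the map $\Theta(x)+v_1f_1+v_2f_2$ has distortion at least $c'L^{1/\gamma}$, with $c'>0$ independent of $L$.*

Next, consider an i.i.d. uniform sample of size $n$ and a symmetric graph Laplacian, with an orthogonal eigenbasis whose first vector is constant. Call the construction *spectrally consistent* if the following holds almost surely. Whenever $\phi$ is an eigenfunction whose eigenvalue occupies the positions $J$ in the spectrum, the empirical $L^2$ distance from $\phi$ to the span of the eigenvectors with indices in $J$ tends to zero. The unnormalized Laplacian of a neighborhood graph has this property when its radius decreases sufficiently slowly [6].

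**Corollary 3.7.** *Let $g$ satisfy (4). The lower bound $\frac c2(L/s)^{1/\gamma}$ on the distortion holds, for all $s$, for linear images of*

1. *any $s$ eigenfunctions of any smooth metric in some $C^0$ neighborhood of $g$;*
2. *any $s$ eigenvectors of a spectrally consistent graph Laplacian, almost surely for all large $n$, with distortion measured on the sample.*

The first part shows that the symmetries of (2) are not essential. In the second part, the selected indices may depend on the data and grow with $n$.

## 4. Distortion of the deflated embedding at large aspect ratio

By uniformization, every Riemannian two-torus is isometric to
$$
\big(\mathbb R^2/\mathcal L,\ \rho(x,y)(dx^2+dy^2)\big),\qquad \mathcal L=\mathbb Z(0,2\pi)+\mathbb Z(2\pi L,2\pi\alpha), \tag{5}
$$
where $|\alpha|\le1/2$ and $(0,2\pi)$ is a shortest lattice vector. The aspect ratio $L$ is now a real number, and the smooth conformal factor $\rho$ may depend on both variables. We assume that
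$$
\|\log\rho\|_{C^4}\le B. \tag{6}
$$
The coordinates $t=x/L$ and $\theta=y-\alpha t$ identify the torus with $(\mathbb R/2\pi\mathbb Z)^2$. Differences of angles below denote distances on the circle.

The weight in (1) is of order $L^4$, so the direction of $\nabla\phi_i$ must be very accurate. An energy comparison, as in [18], bounds the derivative of $\phi_i$ across the torus by $O(L^{-1})$ in root mean square. We need the following pointwise bound of order $L^{-2}$.

**Lemma 4.1.** *Assume (6). There are $c,C,L_0$, depending only on $B$ and uniform for $B\le1$, such that for $L\ge L_0$,*
$$
\|\phi_i^\perp\|_{C^4}\le CBL^{-2},\qquad i=1,2,
$$
*with derivatives taken in $(x,y)$. Moreover, the curve $\Gamma(t)=(\bar\phi_1,\bar\phi_2)$ satisfies*
$$
c|t-t'|\le\|\Gamma(t)-\Gamma(t')\|\le C|t-t'|.
$$
*For $B\le1$, we also have $\lambda_1L^2=1+O(B)$ and $\|\Gamma'\|^2=2+O(B)$.*

The lemma implies that $Q$ is uniformly elliptic in $(t,\theta)$. Its coefficients may oscillate at scale $1/L$ in $t$, but their derivatives in $\theta$ are bounded. This partial regularity is enough to recover the short coordinate.

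**Theorem 4.2.** *For every $B>0$ there are $N$, $D$ and $L_0$ such that, on every torus (5) satisfying (6) with $L\ge L_0$, Algorithm 1 returns an embedding of distortion at most $D$. There is an absolute constant $B_0>0$ such that one can take $N=4$ when $B\le B_0$.*

For $d=2$, $k\ge4$ and small $\delta$, the metrics (2) satisfy (6) with $B\le B_0$. On these tori, deflation attains bounded distortion with six coordinates, while selection requires $\Omega(L)$ eigenfunctions.

Theorem 4.2 concerns the continuous operator on two-dimensional tori. We do not prove a finite-sample or higher-dimensional version.

## Appendix A. Proofs from Section 3

Until the proof of Theorem 3.2 is complete, constants may depend on $d,k,\delta,\eta$ and the functions $\chi_i$. They do not depend on $L,\ell,s$ or $p$.

For $V\in C[0,1]$ and $\zeta\in\mathbb R^3$, consider the equation
$$
U''=\Big(V-\sum_{i=1}^3\zeta_i\chi_i\Big)U\quad\text{on }[0,1]. \tag{7}
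$$
Let $T(V,\zeta)\in SL_2(\mathbb R)$ map $w=(U(0),U'(0))$ to $(U(1),U'(1))$.

**Lemma A.1.** *There is $\varepsilon_0\in(0,1)$ such that the following hold for $\|V\|_\infty\le\varepsilon_0$ and $\|\zeta\|_\infty\le\varepsilon_0$.*

1. *We have $\|T\|\le C$, $\|U\|_\infty\le C\|w\|$ and $\int\chi_1U^2\ge c\|w\|^2$.*
2. *If $\zeta$ is uniform on $[-\beta,\beta]^3$, where $0<\beta\le\varepsilon_0$, then $T(V,\zeta)$ has density at most $C\beta^{-3}$ with respect to Haar measure.*
3. *For fixed $V,\zeta_2,\zeta_3$ and nonzero $w,w'$, at most $C$ values of $\zeta_1$ make $Tw$ parallel to $w'$.*

*Proof.* At $(V,\zeta)=(0,0)$ the solutions are affine, and $\int\chi_1U^2$ is a positive definite form in $w$. Part 1 follows by continuous dependence on the coefficients.

At the same point, variation of constants gives
$$
T^{-1}\partial_{\zeta_i}T=\int_0^1\chi_i(t)\begin{pmatrix}t&t^2\\-1&-t\end{pmatrix}dt .
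$$
These three matrices are linearly independent. Indeed, write $\chi_i=\chi(\cdot-t_i)$. The map $P\mapsto\int\chi(u)P(u+\cdot)\,du$ is a bijection on polynomials of degree at most two. A linear relation would therefore give $\sum_ic_iP(t_i)=0$ for all such polynomials, which forces every $c_i$ to vanish.

The derivative $D_\zeta T$ is continuous in $(V,\zeta)$. For small $\varepsilon_0$, it differs from its value at $(0,0)$ by less than half the least singular value there. Hence $\zeta\mapsto T(V,\zeta)$ is uniformly bi-Lipschitz on the cube. Haar measure is comparable to surface measure on compact subsets of $SL_2(\mathbb R)\subset\mathbb R^4$, which proves part 2.

Differentiating (7) in $\zeta_1$ with $w$ fixed gives
$$
(U\,\partial_{\zeta_1}U'-U'\,\partial_{\zeta_1}U)(1)=-\int\chi_1U^2 .
$$
Thus the direction of $Tw$ turns strictly monotonically, at speed $\|Tw\|^{-2}\int\chi_1U^2\le C$. This proves part 3. ∎

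**Lemma A.2.** *Let $T_1,\dots,T_r$ be independent random elements of $SL_2(\mathbb R)$, with norms bounded by a fixed constant and Haar densities at most $K\ge2$. For every unit vector $w$,*
$$
\mathbb E\,\|T_r\cdots T_1w\|^{-1}\le CKe^{-2\kappa r},\qquad\kappa=cK^{-2}.
$$

*Proof.* Let $\mathcal H$ consist of the even real functions on $\mathbb R^2\setminus\{0\}$ that are positively homogeneous of degree $-1$, with the norm of $L^2(S^1)$. The formula $(\Pi(T)F)(w)=F(T^{-1}w)$ defines a unitary representation, because $w\mapsto Tw/\|Tw\|$ has Jacobian $\|Tw\|^{-2}$ on $S^1$. We use two published results, writing $|\cdot|$ for Haar measure.

- The Kunze–Stein theorem [21] gives $\int|\langle\Pi(T)F,F\rangle|^4\,dT\le C\|F\|^4$ for this principal series representation.
- Kemperman's inequality [17] gives $|SS'|\ge|S|+|S'|$ for nonempty open subsets of a connected, noncompact, unimodular, locally compact group.

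Fix a unit vector $F\in\mathcal H$ and let $S_u=\{T:\|\Pi(T)F-F\|<u\}$. On $S_1$ we have $\langle\Pi(T)F,F\rangle>1/2$, so $|S_1|\le C_1$ for an absolute constant $C_1$. The triangle inequality gives $(S_{1/j})^j\subset S_1$. By Kemperman's inequality, $|S_{1/j}|\le C_1/j$. Choose $j=\lceil2C_1K\rceil$.

Let $P_i=\mathbb E\,\Pi(T_i^{-1})$, and let $T_i'$ be an independent copy of $T_i$. The product $T_i'T_i^{-1}$ has density at most $K$, so it lies outside $S_{1/j}$ with probability at least $1/2$. Therefore
$$
1-\|P_iF\|^2=\tfrac12\,\mathbb E\,\|\Pi(T_i'T_i^{-1})F-F\|^2\ge\frac1{4j^2}.
$$
Since $F$ was arbitrary, $\|P_i\|\le e^{-2\kappa}$.

Let $F_0(w)=\|w\|^{-1}$ and $G=P_2\cdots P_rF_0\ge0$. Then
$$
\mathbb E\,\|T_r\cdots T_1w\|^{-1}=\mathbb E\,G(T_1w)\le K\int_{\|T\|\le C}G(Tw)\,dT\le CK\|G\| .
$$
For the last inequality, replace $T$ by $RT$, average over rotations $R$, and use $\|Tw\|\ge1/C$. The bound on $\|P_i\|$ completes the proof. ∎

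Now fix a scale $\ell$, and write
$$
h=h_\ell,\qquad a=a_\ell,\qquad\Lambda=\frac{\varepsilon_0}{2h^2},\qquad K=C_0(h^2a)^{-3},
$$
with $C_0$ sufficiently large. Thus $K\ge2$ and $K\asymp h^{-3k-9}$.

Since $\rho$ is even, separation of variables leads to the problems
$$
-u''+m^2u=\lambda\rho u\quad\text{on }[0,\pi L], \tag{8}
$$
with Neumann conditions at both ends or Dirichlet conditions at both ends. Here $m$ is the frequency in $y$. A *sector* is a choice of an integer $m\ge1$ and one of the two boundary conditions. In each sector the spectrum is simple, and $\rho\le3/2$ gives $\lambda\ge2m^2/3$. Only the sectors with $m^2\le3\Lambda/2$ can have eigenvalues at most $\Lambda$. There are at most $C/h$ of these.

Divide $[0,\pi L]$ into the cells $[bh,(b+1)h]$, $0\le b<N_\ell$. For an eigenpair $(\lambda_j,u_j)$ of (8), normalized by $\int\rho u_j^2=1$, put
$$
R_j(b)=\|(u_j(bh),\,hu_j'(bh))\| .
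$$

**Lemma A.3.** *In each sector, for $0\le b'\le b<N_\ell$,*
$$
\mathbb E\sum_{j:\lambda_j\le\Lambda}\min\{R_j(b')^2,R_j(b)^2\}\le CK^2e^{-2\kappa(b-b')}.
$$

*Proof.* We may assume $m^2\le3\Lambda/2$. Condition on the variables at all scales other than $\ell$. For fixed $\lambda\in[2/3,\Lambda]$, rescaling cell $b$ turns (8) into (7), with
$$
V=h^2\big(m^2-\lambda(\rho-q_\ell)\big),\qquad\zeta_i=h^2\lambda a\,\xi_{\ell,b,i}.
$$
Both are bounded by $\varepsilon_0$. By Lemma A.1, the transfer matrices of the cells are independent and bounded, with densities at most $K$.

Let $R^\lambda(b)$ be the amplitude defined above for a nonzero solution of (8) that satisfies the boundary condition at $0$. Set
$$
G(\lambda)=\min\{1,\ R^\lambda(b')^2/R^\lambda(b)^2\}.
$$
Conditioning on the cells before $b'$ and using $\min\{1,v^2\}\le v$ for $v\ge0$, Lemma A.2 gives
$$
\mathbb E\,G(\lambda)\le CKe^{-2\kappa(b-b')}. \tag{9}
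$$
This also holds when $b=b'$. The function $G$ does not depend on $\xi:=\xi_{\ell,b,1}$, and the $j$th summand in the lemma equals $R_j(b)^2G(\lambda_j)$.

Each simple eigenvalue is smooth in $\xi$. Differentiating its Rayleigh quotient yields
$$
\partial_\xi\lambda_j=-\lambda_ja\int\chi_1(x/h-b)\,u_j^2\,dx<0 .
$$
By Lemma A.1(1), $R_j(b)^2\le C(ah)^{-1}|\partial_\xi\lambda_j|$ whenever $\lambda_j\le\Lambda$.

Fix all variables except $\xi$. A given $\lambda\in[2/3,\Lambda]$ is an eigenvalue exactly when the transfer matrix of cell $b$ maps the direction determined by the left boundary condition to the direction determined by the right one. Neither direction depends on $\xi$. By Lemma A.1(3), this happens for at most $C$ values of $\xi$. Changing variables from $\xi$ to $\lambda_j$ on each branch, we obtain
$$
\int_{-1}^1\sum_{j:\lambda_j\le\Lambda}R_j(b)^2G(\lambda_j)\,d\xi\le\frac C{ah}\int_{2/3}^\Lambda G(\lambda)\,d\lambda .
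$$
Take expectations, and use (9) together with $\Lambda/(ah)\le CK$. ∎

**Proof of Theorem 3.2.** We first define an event that does not depend on $\Phi$. At scale $\ell$, let $j$ range over all eigenpairs with $\lambda_j\le\Lambda$ in all sectors. Let $b_j$ be the first maximizer of $R_j$, and put
$$
Z(b)=\sum_jR_j(b)^2e^{\kappa|b-b_j|}.
$$
Since $R_j(b)\le R_j(b_j)$,
$$
\sum_bZ(b)\le\sum_{b,b'}e^{\kappa|b-b'|}\sum_j\min\{R_j(b)^2,R_j(b')^2\}.
$$
By Lemma A.3, the expectation is at most $Ch^{-1}N_\ell K^2\kappa^{-1}\le CK^5N_\ell$. Apply Markov's inequality with failure probability $\eta2^{-\ell}$. With probability at least $1-\eta$, at every scale,
$$
\sum_bZ(b)\le Ch^{-1}K^5N_\ell. \tag{10}
$$
We work on this event from now on.

Let $\Phi$ be an eigenmap of order $s$ with $\operatorname{Lip}(\Phi)=1$. Then $\|\Phi^\perp\|\le C$ everywhere and $\int|d\Phi|^2\,dV_g\le CL$. Fix a scale, and write $\Phi^\perp=F+F'$, where $F$ is the spectral component in $[0,\Lambda]$. The energy bound gives
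$$
\|F'\|_{L^2}^2\le CL/\Lambda\le CLh^2. \tag{11}
$$

Extend each $u_j$ evenly or oddly, according to its boundary condition. Functions with zero average in $y$ have an eigenbasis consisting of the products $u_j(x)e^{\pm imy}e^{i\nu\cdot z}$, with eigenvalues $\lambda_j+|\nu|^2$. Consequently,
$$
F=\sum_{j\in S}u_j(x)\,c_j(y,z),\qquad\sum_{j\in S}\|c_j\|_{L^2}^2\le CL,
$$
where the bound follows from orthogonality of the terms. For each of the $s$ eigenvalues, the integer $|\nu|^2$ takes at most $\Lambda+1$ values, and each value contributes at most one $j$ per sector. Hence $|S|\le Csh^{-3}$.

Let $r=9\kappa^{-1}\log K$, so that $r\le Ch^{-6k-19}$. Call cell $b$ *bad* if $Z(b)>h^{-3}K^5$, or if $|b-b_j|\le r$ for some $j\in S$. By (10) and $N_\ell=\pi L/h$, the fraction of bad cells is at most
$$
Ch^2+\frac{|S|(2r+1)}{N_\ell}\le Ch^2+C\frac sLh^{-6k-21}. \tag{12}
$$

If $|x|$ lies in cell $b$, then Lemma A.1(1) and the Cauchy–Schwarz inequality give
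$$
\|F(x,\cdot)\|_{L^2}^2\le CZ(b)\sum_{j\in S}\|c_j\|_{L^2}^2\,e^{-\kappa|b-b_j|}.
$$
On the remaining, good cells, $Z(b)\le CK^6$. Integrating over them,
$$
\int_{\rm good}\|F\|^2\,dV_g\le CK^6L\,\kappa^{-1}e^{-\kappa r}\le CL/K\le CLh^2. \tag{13}
$$
Use $\|\Phi^\perp\|\le C$ and (12) on the bad cells, and use (11) and (13) on the good cells. This gives
$$
W(\Phi)\le C\Big(h^2+\frac sLh^{-6k-21}\Big).
$$
If $s\le L$, some available scale satisfies $(s/L)^{1/\gamma}\le h\le2\pi(s/L)^{1/\gamma}$, and (3) follows. If $s>L$, then (3) follows from $\|\Phi^\perp\|\le C$.

Finally, the points $(x,y,z)$ and $(x,y+\pi,z)$ are at distance at least $\pi/\sqrt2$. Their images are therefore at distance at least $\pi/(\sqrt2\operatorname{dist}(\Phi))$. The mean square of this image distance is at most $4W(\Phi)$. Thus
$$
W(\Phi)\ge\operatorname{dist}(\Phi)^{-2} \tag{14}
$$
for every map with Lipschitz constant $1$, and (4) follows. ∎

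**Proof of Proposition 3.3.** For small $\delta_0$, the metric $g$ is $2$-bi-Lipschitz to $g_0$. It therefore satisfies volume doubling and the Poincaré inequality, and its unit balls have volume bounded below, with constants depending only on $d$. Under these conditions, if $\omega\in C_c^\infty([0,\infty))$ is constant near $0$, the operators $\omega(-\Delta_g/\Lambda)$ are bounded on $L^\infty$ uniformly in $\Lambda\ge1$ [9].

Choose such an $\omega$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put $\Phi=\omega(-\Delta_g/\Lambda)\Phi_0$ and $E=\Phi_0-\Phi$. With $\omega_1(u)=(\omega(u)-\omega(2u))/u$, a telescoping sum gives
$$
E=\sum_{j\ge1}(2^j\Lambda)^{-1}\,\omega_1\Big(\frac{-\Delta_g}{2^j\Lambda}\Big)(-\Delta_g\Phi_0).
$$
Since $\|\Delta_g\Phi_0\|_\infty\le C$, we have $\|E\|_\infty\le C/\Lambda$ and $\|\Delta_gE\|_\infty\le C$. The interior gradient estimate [13] on balls of radius $\Lambda^{-1/2}$ gives $\operatorname{Lip}(E)\le C\Lambda^{-1/2}$. Hence
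$$
\operatorname{dist}(\Phi)\le\frac{1+C\delta_0+C\Lambda^{-1/2}}{2/\pi-C\delta_0-C\Lambda^{-1/2}}\le2
$$
for suitable $\delta_0$ and $\Lambda$ depending only on $d$. By min–max comparison with $g_0$, at most $CL\Lambda^{d/2}$ eigenvalues lie below $\Lambda$. ∎

**Proof of Corollary 3.6.** The constraint $\mathbb E[f\mid x]=0$ says that $\bar f=0$. Its minimizers have the form $f_1=u(x)\cos(y-y_0)$, where $u>0$ is the ground state for $m=1$.

The next constraint, $\mathbb E[f\mid x,f_1]=0$, says that $f$ is odd under $y\mapsto2y_0-y$. Thus $f_2=\pm u(x)\sin(y-y_0)$. The triple $(x,f_1,f_2)$ determines the point, so no further nonzero coordinate is admissible.

Let $\Phi=\Theta(x)+v_1f_1+v_2f_2$. We may assume that it has finite distortion and that $\operatorname{Lip}(\Phi)=1$. Then
$$
\Phi^\perp(x,y)=\tfrac12\big(\Phi(x,y)-\Phi(x,y+\pi)\big)
$$
is a $1$-Lipschitz eigenmap of order one. Apply (3) to $\Phi^\perp$ and (14) to $\Phi$. ∎

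**Proof of Corollary 3.7.** Both claims are trivial for $s>L$. Suppose the second fails for infinitely many $n$. Passing to a subsequence, we may assume that $s$ is fixed and that each selected index is constant or tends to infinity.

Regard the maps $\Phi_n$ as taking values in $\mathbb R^s$. Center them and normalize their Lipschitz constants to $1$. Extend each component to a $1$-Lipschitz function on $M_L$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a map $\Phi$. The sample is almost surely dense, so $\operatorname{dist}(\Phi)\le\frac c2(L/s)^{1/\gamma}$.

Consider an eigenspace whose index set $J$ contains none of the constant selected indices. For large $n$, $\Phi_n$ is orthogonal to the eigenvectors indexed by $J$. Spectral consistency and convergence of the empirical measure show that $\Phi$ is orthogonal to this eigenspace. Thus $\Phi$ is an eigenmap of order $s$, which contradicts (4).

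For the first claim, apply the same argument to metrics $g_n\to g$ in $C^0$. Their Dirichlet forms and squared $L^2$ norms differ from those of $g$ by factors $1+o(1)$, so the corresponding spectral projections converge in $L^2$. ∎

## Appendix B. Proofs from Section 4

Constants in this appendix may depend on $B$, uniformly for $B\le1$, and do not depend on $L$ or $\alpha$. Write $\mathcal Z=\partial_t-\alpha\partial_\theta$, so that $\partial_x=L^{-1}\mathcal Z$ and $\partial_y=\partial_\theta$.

**Proof of Lemma 4.1.** The eigenvalues of the flat torus are $m^2+(n-\alpha m)^2/L^2$ for $m,n\in\mathbb Z$. By the min–max principle, for $L\ge2$,
$$
e^{-B}\le L^2\lambda_i\le e^B,\qquad i=1,2. \tag{15}
$$

Lift $\phi=\phi_i$ to the cylinder $\mathbb R\times\mathbb R/2\pi\mathbb Z$. On bounded functions with zero average in $y$, the operator $-\partial_x^2-\partial_y^2$ is inverted by the kernel
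$$
\sum_{m\ne0}\frac{e^{-|m||x|}e^{imy}}{4\pi|m|}.
$$
This kernel has a logarithmic singularity and decays exponentially, so it is integrable. We have
$$
-(\partial_x^2+\partial_y^2)\phi^\perp=\lambda_i\big(\rho^\perp\bar\phi+(\rho\phi^\perp)^\perp\big).
$$
Interior Schauder estimates [13] give $\|\phi\|_{C^3}\le C\|\phi\|_\infty$. Together with the kernel bound and $\|\rho^\perp\|_{C^3}\le CB$, they also give
$$
\|\phi^\perp\|_{C^{4,1/2}}\le CL^{-2}\big(B\|\phi\|_\infty+\|\phi^\perp\|_{C^{2,1/2}}\big).
$$
For large $L$, the last term can be absorbed on the left. By (15), $\int(\phi^2+(\mathcal Z\phi)^2)\,dt\,d\theta\le C$. Thus $\bar\phi$ is bounded in $H^1(dt)$, and hence uniformly bounded. It follows that $\|\phi\|_\infty\le C$, which proves the first estimate.

Averaging the eigenvalue equation over $y$ gives
$$
-\frac{d^2\bar\phi_i}{dt^2}=L^2\lambda_i\,\bar\rho\,\bar\phi_i+O(BL^{-2}). \tag{16}
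$$
In particular, $\Gamma$ is bounded in $C^2$, which proves its upper Lipschitz bound.

Suppose the lower bound fails. Then there is a sequence of tori with $L\to\infty$ along which the lower Lipschitz constant of $\Gamma$ tends to zero. Pass to a subsequence such that $\bar\rho$ converges weak-* in $L^\infty(dt)$ to a weight $w\in[e^{-B},e^B]$, $L^2\lambda_i\to\nu_i$, and $\Gamma\to(u_1,u_2)$ in $C^1$. By (16),
$$
-u_i''=\nu_iwu_i .
$$
The functions $1,u_1,u_2$ are nonzero and orthogonal in $L^2(w\,dt)$. Testing the min–max principle with functions of $t$ shows that $\nu_i$ is at most the $i$th nonzero eigenvalue of this periodic problem. Hence $u_1,u_2$ are its first two nonconstant eigenfunctions. By periodic Sturm–Liouville theory [5], each has exactly two zeros, both simple.

We claim that the Wronskian $\mathcal W=u_1u_2'-u_2u_1'$ never vanishes. If $\nu_1=\nu_2$, it is a nonzero constant. If $\nu_1<\nu_2$, Sturm comparison shows that the zeros of $u_1$ and $u_2$ strictly interlace. Therefore $\mathcal W$ has the same nonzero sign at all four zeros. It is monotone between them, because $\mathcal W'=(\nu_1-\nu_2)wu_1u_2$. This proves the claim.

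The polar angle of $(u_1,u_2)$ is thus strictly monotone. It makes exactly one turn, since $u_1$ has two zeros. So the limit curve is a $C^1$ embedding of the circle. Convergence in $C^1$ then bounds the lower Lipschitz constants away from zero, a contradiction.

Finally, let $B\le1$. Equations (15) and (16) give $\Gamma''+\Gamma=O(B)$. By Fourier expansion, $\Gamma$ is within $O(B)$ of its first harmonic in $H^2$, and hence in $C^1$. Orthonormality gives $\Gamma=\sqrt2\,R(\cos t,\sin t)^T+O(B)$ in $C^1$, for an orthogonal matrix $R$. Thus $\|\Gamma'\|^2=2+O(B)$. ∎

**Proof of Theorem 4.2.** Gradients and Sobolev norms are now taken in $(t,\theta)$, and $\|\cdot\|_2$ is the norm of $L^2(dt\,d\theta)$.

*Step 1: the coefficients.* Put $\mathbf p=\mathcal Z(\phi_1,\phi_2)$ and $\mathbf r=L^2\partial_\theta(\phi_1,\phi_2)$. Since $dV_g=L\rho\,dt\,d\theta$,
$$
\frac{Q(f)}L=\int\Big(\frac{(\mathcal Zf)^2}{L^2}+f_\theta^2+\frac{\|\mathbf p\,\mathcal Zf+\mathbf r\,f_\theta\|^2}{(L^2\lambda_1)^2\rho}\Big)dt\,d\theta=:\int\nabla f^TA\nabla f\,dt\,d\theta .
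$$
By Lemma 4.1, $\mathbf p-\Gamma'=O(B/L)$ and $\mathbf r=O(B)$, and the same bounds hold for their first two derivatives in $\theta$. Also $c\le\|\Gamma'\|\le C$. For large $L$, we conclude that
$$
cI\le A\le CI,\qquad\|\partial_\theta^jA\|_\infty+\|\partial_\theta^j\rho\|_\infty\le C\quad(j\le2). \tag{17}
$$
The functions $\psi_i$ are eigenfunctions of $H=-\rho^{-1}\operatorname{div}(A\nabla)$. By min–max comparison with the square torus, their eigenvalues satisfy $ci\le\mu_i\le Ci$.

*Step 2: partial regularity.* Define $\|v\|_*=\sum_{j\le2}\|\partial_\theta^jv\|_{H^1}$. If $v$ is smooth and $Hv=f$, then
$$
\|v\|_*\le C(\|v\|_2+\|f\|_2+\|f_\theta\|_2). \tag{18}
$$
To see this, differentiate $-\operatorname{div}(A\nabla v)=\rho f$ in $\theta$ a total of $j$ times, and test with $\partial_\theta^jv$, successively for $j=0,1,2$. By (17), the terms containing derivatives of $A$ are controlled by the preceding cases. When $j=2$, move one derivative from $\rho f$ to the test function.

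The one-dimensional Sobolev inequality in $\theta$, followed by the fundamental theorem of calculus in $t$, gives
$$
\|v\|_\infty^2\le C(\|v\|_2+\|v_\theta\|_2)(\|v\|_{H^1}+\|v_\theta\|_{H^1}). \tag{19}
$$
Fourier interpolation in $\theta$ gives $\|v_\theta\|_2+\|v_{\theta\theta}\|_2\le C\|v\|_2^{1/3}\|v\|_*^{2/3}$. Applying (19) to $v_\theta$, we obtain
$$
\|v_\theta\|_\infty\le C\|v\|_2^{1/6}\|v\|_*^{5/6}. \tag{20}
$$

For $\psi=\psi_i$, inequalities (18) and (20) bound $\|\psi\|_*$ and $\|\psi_\theta\|_\infty$ by a constant $C_i$. To bound $\psi_t$, let $J=(A\nabla\psi)_1$. The eigenvalue equation reads
$$
J_t=-\partial_\theta(A\nabla\psi)_2-\mu_i\rho\psi .
$$
Together with (17), this bounds $J$ and $J_\theta$ in $H^1$. By (19), $J$ is uniformly bounded. Since $A_{11}\ge c$,
$$
\|\nabla\psi_i\|_\infty\le C_i. \tag{21}
$$

*Step 3: recovering the short coordinate.* Let $e$ be $\cos\theta$ or $\sin\theta$. We show that, for some $N=N(B)$, there is a linear combination $\Psi_e$ of $\psi_1,\dots,\psi_N$ with bounded coefficients such that
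$$
\|\partial_\theta(\Psi_e-e)\|_\infty\le\tfrac14. \tag{22}
$$

For $\tau\in(0,1)$, put $e_\tau=(1+\tau H)^{-1}e$ and $v=e_\tau-e$. Then
$$
\tau^{-1}\rho v-\operatorname{div}(A\nabla v)=\operatorname{div}(A\nabla e).
$$
Let $I_j=\tau^{-1}\|\partial_\theta^jv\|_2^2+\|\nabla\partial_\theta^jv\|_2^2$. Differentiating and testing as in Step 2 gives $I_j\le C(1+\sum_{i<j}I_i)$ for $j\le2$. Hence $\|v\|_2\le C\sqrt\tau$ and $\|v\|_*\le C$. By (20), we can fix $\tau=\tau(B)$ so that $\|v_\theta\|_\infty\le1/8$.

Expand $e_\tau$ in eigenfunctions of $H$ as a constant plus $\Psi_e+v'$, where $\Psi_e$ contains the indices $1,\dots,N$ and $v'$ contains those above $N$. The coefficients of $\Psi_e$ are bounded because $\|e_\tau\|_2\le C$. The spectral theorem and (17) give
$$
\|v'\|_2\le C\mu_{N+1}^{-1/2},\qquad\|Hv'\|_{H^1}\le C\tau^{-1}\|e\|_{H^1}.
$$
By (18), $\|v'\|_*\le C/\tau$, uniformly in $N$. By (20), $\|v'_\theta\|_\infty\le1/8$ for large enough $N$. This proves (22).

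*Step 4: four eigenfunctions suffice for small $B$.* Put $\varepsilon=B+L^{-1}$. By Lemma 4.1, $\rho=1+O(\varepsilon)$ and $A=A_0+O(\varepsilon)$, where $A_0$ is the matrix of the form $2(\mathcal Zf)^2+f_\theta^2$.

The eigenvalues of the constant-coefficient problem are $m^2+2(n-\alpha m)^2$. At most four nonzero eigenvalues are smaller than $2$, since they require $m=\pm1$ and each sign allows at most two values of $n$. Hence $\mu_5\ge7/4$ for small $\varepsilon$. The function $e$ has eigenvalue $\mu_*=1+2\alpha^2\le3/2$ for $A_0$. Therefore, for every $f\in H^1$,
$$
\Big|\int\nabla e^TA\nabla f-\mu_*\int\rho ef\Big|\le C\varepsilon\|f\|_{H^1}.
$$
Take $f$ to be the component of $e$ along $\psi_5,\psi_6,\dots$. The left side is then at least $\frac17\int\nabla f^TA\nabla f\ge c\|f\|_{H^1}^2$, so $\|f\|_2\le C\varepsilon$. The constant component of $e$ is also $O(\varepsilon)$.

Thus the projection $\Psi_e$ of $e$ onto $\psi_1,\dots,\psi_4$ satisfies $\|\Psi_e-e\|_2\le C\varepsilon$. Step 2 gives $\|\Psi_e-e\|_*\le C$. For small $\varepsilon$, inequality (20) yields (22) with $N=4$.

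*Step 5: distortion.* Take points $P=(t,\theta)$ and $P'=(t',\theta')$, and write $d=d_g(P,P')$ and $\mathcal D=\|\Phi(P)-\Phi(P')\|$. By (5) and (6),
$$
d\asymp L|t-t'|+|\theta-\theta'| .
$$
Lemma 4.1, (15) and (21) give $\mathcal D\le Cd$.

For the reverse inequality, apply Lemma 4.1 to the first two coordinates of $\Phi$. This gives
$$
L|t-t'|\le C\mathcal D+CL^{-1}d .
$$
The map $\Psi=(\Psi_{\cos},\Psi_{\sin})$ is a bounded linear image of $\Phi$. By (21) and (22),
$$
C\mathcal D\ge\|\Psi(P)-\Psi(P')\|\ge\Big(\frac2\pi-\frac12\Big)|\theta-\theta'|-C|t-t'| .
$$
Combining these estimates gives $d\le C\mathcal D+CL^{-1}d$. For $L\ge L_0(B)$ the last term can be absorbed, and the theorem follows. ∎
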